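# TenBox: Tensor Completion under Arbitrary Unknown Propensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiway data are often incomplete, and the probability that an entry is observed (its propensity) typically depends on the data. Accurate completion in this missing not at random (MNAR) setting has relied on a model for the propensities or on a positive lower bound for them. In this paper, we show that almost every sufficiently observable entry can be recovered without either. We consider any $I\times\cdots\times I$ tensor of fixed order $N$ and fixed multilinear rank, observed with arbitrary unknown propensities that may be zero. We give a polynomial-time algorithm that recovers every entry whose own propensity exceeds $I^{-N/2}\,\mathrm{poly}(\log I/\delta)$, apart from $\delta I^N$ exceptions. Without noise, the error can be made arbitrarily small with no extra samples. With noise of size $\nu$, the error at an entry of propensity $p$ is $\nu/\sqrt{pI^{N/2}}$, up to the same factor. No incoherence, condition number or entry bound is assumed. The threshold matches the conjectured computational threshold for uniform sampling, and for matrices the error rate is optimal.

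## 1 Introduction

Tensor completion is best understood when entries are missing completely at random (MCAR). An incoherent order-$N$ tensor of size $I$ and constant rank can then be completed in polynomial time from about $I^{N/2}$ entries. Methods that reach this sample size, under various further conditions, include square unfolding [MHWG14], sum-of-squares relaxations [BM16, PS17], spectral estimators [MS18, XYZ21] and nonconvex optimization [XY19, LM20]. Barak and Moitra [BM16] give evidence that efficient noise-tolerant algorithms cannot lower the exponent. For MCAR matrices, Kelner et al. [KLL+23] complete 99% of the rows and columns with no assumption beyond low rank.

Less is known when entries are missing not at random (MNAR). One approach fits a model for the propensities and reweights the observations [MC19]; see [CNXZ26] for recent work on informative missingness. A second needs no model, but requires every propensity to exceed a positive floor [CG18, WWMC21, KLL+24]. A third requires a dense observation pattern [Cha20] or fully observed blocks [ADSS23]. Hazan et al. [HKK+23] allow any sampling distribution on a bounded matrix and identify the entries that can be predicted. Their sample size grows polynomially with the inverse accuracy, which rules out exact recovery.

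Two works are closest to ours. Yang, Ding, Wu and Udell [YDWU21] complete MNAR tensors by estimating the propensities and applying a reweighted higher-order SVD (HOSVD). Their method, TenIPS, assumes that the propensities are a known function of a bounded low rank tensor, so a constant fraction of the tensor is observed. Xi, Yu and Chen [XYC24] give entry-specific error bounds for matrices with Gaussian factors, when the propensities are known and monotone. Both papers ask about more general observation models. We compare the bounds in Section 5.2.

In this paper, we make no assumption on the propensities and assume only low multilinear rank of the data. Our main result, Theorem 5, says that **almost every entry can be recovered once its own propensity passes the MCAR threshold, with an error governed by that propensity, however the other entries are sampled**. To our knowledge this is new even for matrices.

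The rest of the paper proceeds as follows. Sections 2 and 3 give the notations and the problem. Section 4 describes the algorithms, and Section 5 analyzes their error. Section 6 gives examples and lower bounds. The appendices contain the longer proofs.

## 2 Notations

**Basics.** We write $[m]=\{1,\dots,m\}$, $\mathrm{Id}$ for an identity matrix, and $1_S$ for the indicator of a set. Logarithms are natural unless a base is shown. Products, quotients, powers and inequalities of tensors are entrywise. Products of matrices are the usual ones, and $\|M\|$ is the operator norm. The *max-norm* of a matrix $M$ is the minimum, over factorizations $M=AB^\top$, of the product of the largest row norms of $A$ and $B$. A tensor has *rank at most $R$* if each of its mode-$n$ unfoldings does.

**Boxes.** A *box* is a product $Q=Q_1\times Q_2\times Q_3$ of finite index sets. The *deficiency* of a box $T\subseteq Q$ is
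$$\operatorname{def}(T)=\sum_{n=1}^3|Q_n\setminus T_n|/|Q_n|,$$
so $|T|\ge(1-\operatorname{def}(T))|Q|$. For tensors on $Q$, the inner product $\langle Z,H\rangle$ and the norms $\|Z\|_s$ use the **uniform probability measure** on $Q$. The same convention applies to functions on $Q_n$.

**Atoms.** An *atom* is a tensor $x\otimes y\otimes z$ whose factors have entries in $[-1,1]$. The norm $\|\cdot\|_{\rm at}$ has the convex hull of the atoms as its unit ball. Its dual is the *cut norm* $\|Z\|_{\rm cut}=\max_{H\text{ atom}}\langle Z,H\rangle$. The cut norm of a matrix is defined in the same way with two factors.

**Computable norms.** Let $\mathcal M$ be the set of positive semidefinite matrices $\Sigma$ indexed by $Q_1\times Q_2$ that have trace one and satisfy $\Sigma_{ij,i'j'}=\Sigma_{ij',i'j}$. This is the moment symmetry exploited in [BM16]. With $z_k$ the vectorized slice $Z_{::k}$, put
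$$|Z|_\Sigma^2=\frac1{|Q|}\sum_k z_k^\top\Sigma z_k,\qquad \|Z\|_{\rm sp}=\max_{\Sigma\in\mathcal M}|Z|_\Sigma .$$

Let $\mathcal H$ be the set of tensors $H$ such that $\langle Z,H\rangle\le\|Z\|_{\rm sp}$ for all $Z$, and such that the mode-3 unfolding of $H$ and all slices $H_{::k}$ have max-norm at most one. Put
$$\|Z\|_{\rm reg}=\max_{H\in\mathcal H}\langle Z,H\rangle .$$

Given weights $w\ge0$ and the constant $\varepsilon$ of Section 4, put
$$\|Z\|_w=\min\{t\ge0:\ Z=F+\Xi,\ |F|\le tw,\ \|\Xi\|_{\rm sp}\le t\varepsilon\}.$$
These three norms have semidefinite representations of polynomial size.

## 3 Problem setting

Let $B\in\mathbb R^{I\times\cdots\times I}$ have order $N\ge2$, size $I\ge2$ and rank at most $r$. Write $V=I^N$. Let $P$ be **any** tensor of the same shape with entries in $[0,1]$. It is unknown and may depend on $B$ in any way.

Each entry $\omega$ has an observation indicator $\Omega_\omega$ with $\mathbb P(\Omega_\omega=1)=P_\omega$, and a value $Y_\omega$ that we see when $\Omega_\omega=1$. The pairs $(\Omega_\omega,Y_\omega)$ are independent across entries. On observed entries we assume
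$$\big|\mathbb E[Y_\omega\mid\Omega_\omega=1]-B_\omega\big|\le\eta,\qquad \big|Y_\omega-\mathbb E[Y_\omega\mid\Omega_\omega=1]\big|\le\nu .$$
The bias $\eta$ covers approximate low rank and selection on the noise. The algorithm is given $r$ and upper bounds $\eta>0$ and $\nu\ge0$. For noiseless data, $\nu=0$ and every $\eta>0$ is valid.

Following [MHWG14, YDWU21], we first make the tensor as square as possible. Merging two groups of $\lfloor N/2\rfloor$ modes gives a tensor on the *full box* $[m]\times[m]\times[q]$. Here $m=I^{\lfloor N/2\rfloor}$, with $q=1$ for even $N$ and $q=I$ for odd $N$. Thus $q\le m$ and $m^2q=V$. The merged factor matrices are Kronecker products, so the rank is at most $R=r^{\lfloor N/2\rfloor}$.

We use real arithmetic. We count an SVD, or the solution of a semidefinite program of polynomial size, as a polynomial-time step.

## 4 Methodology

An arbitrary $P$ cannot be estimated, so we replace inverse propensities by weights chosen through convex optimization. We then find a box on which these weights look uniform, and complete that box by repeated HOSVD steps.

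The constants $\lambda,\gamma,\varepsilon\in(0,1/4)$ depend only on $R$ and are chosen in Appendix B. We use the deterministic polynomial-time algorithm of Alon and Naor [AN06]. Given a matrix $A$, it finds sign vectors with $\langle A,x\otimes y\rangle\ge c_0\|A\|_{\rm cut}$, for an absolute constant $c_0\in(0,1)$.

For a tolerance $\delta\in(0,1/2]$, a large absolute constant $C_0$ and a large constant $c=c(N,r)$, set
$$\mu=320R,\qquad b_*=\sqrt{(2R+1)/\lambda},\qquad \Gamma=600R^3b_*^2,\qquad \zeta=c_0\varepsilon/8,$$
$$L=\lceil\log_2V\rceil,\qquad \alpha=\frac{\delta}{4L},\qquad \kappa=\alpha^{24/\zeta^2},\qquad J=L+\lceil4/\kappa\rceil,\qquad \varphi=\frac{\delta}{8J},$$
$$\theta(p)=\frac{C_0\log V}{(p\sqrt V)^{1/2}},\qquad K=\Big(\frac{\log V}{\delta}\Big)^{c}.$$

**Algorithm 1. Balance: weights from the mask**

*Input:* observed set $\Omega'$, rate $p$, region $U$. *Output:* $(w,W)$.

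1. Draw independent uniform sign tensors $\xi_1,\dots,\xi_{V^5}$.
2. Maximize $\langle W,1\rangle$ subject to
$$0\le W\le1_U,\quad 0\le w\le 1_{\Omega'}/p,\quad \|w-W\|_{\rm sp}\le\theta(p),\quad V^{-5}\sum_\ell\|w\xi_\ell\|_{\rm sp}\le\theta(p).$$

The balancing weights of [CG18, WWMC21] imitate a fully observed matrix. Here the program also chooses the target $W$, in the spirit of the coverage maximization of [HKK+23]. The bounded tensor $W$ serves as a dense model [GT08] of the sparse weights $w$.

For a box $Q$, let $\operatorname{mass}(Q)=V^{-1}\sum_{\omega\in Q}W_\omega$. Let $\rho$ be the average of $W$ on $Q$, and let $f(i,j)$ be the average of $W_{ijk}$ over $k\in Q_3$. Define
$$\Phi(Q)=\log(1/\rho)+\mathbb E\log(1/f(i,j)),$$
where $(i,j,k)$ is drawn from $Q$ with probability proportional to $W$.

**Algorithm 2. FindBox: a box with nearly uniform weights**

*Input:* $W$. *Output:* a box $Q$ and its density $\rho$.

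1. Start with the full box $Q$.
2. Run Alon–Naor on the $Q_1\times Q_2$ matrix $A_1=f/\rho-1$ and on the $(Q_1\times Q_2)\times Q_3$ matrix $A_2=(W-f)/\rho$.
3. If the value for $A_1$ is at least $\zeta$, split $Q_1$ and $Q_2$ by the signs found. Otherwise, if the value for $A_2$ is at least $\zeta$, split $Q_3$ by its signs. If neither holds, return $(Q,\rho)$.
4. Replace $Q$ by the part of positive mass that minimizes $\Phi+(\zeta^2/8)\log(1/\operatorname{mass})$. Go to Line 2.

The next algorithm keeps an integer exponent $h^n(i)\ge0$ for every index. Throughout, $a=2^{h^1}\otimes2^{h^2}\otimes2^{h^3}$ and $\widetilde X=X/a$, and $M_n$ is the mode-$n$ unfolding of $\widetilde X/\sqrt{|Q|}$.

**Algorithm 3. ScaledHOSVD: completion on one box**

*Input:* box $Q$, weights $w$, data $Y$ (zero where $w=0$). *Output:* tensor $X$, box $Q'$.

1. Set $X=0$. Set all exponents to the least integer $h_0\ge1$ with $8^{h_0}\ge\|Y\|_\infty$.
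2. While some row $x^\top$ of some $M_n$ has $x^\top(\mathrm{Id}+M_n^\top M_n)^{-1}x>\mu/|Q_n|$, add one to the exponent of that row.
3. Let $Q'$ be the box of indices with exponent zero. If $\operatorname{def}(Q')\le1/2$, return $(X,Q')$.
4. Put $Z=w(Y-X)/a$. Let $H$ minimize $\|H\|_2$ subject to $\|Z-H\|_{\rm reg}\le7\gamma$.
5. Let $\widetilde X^+$ be the rank-$(R,R,R)$ HOSVD of $\widetilde X+H$. Put $X^+=a\widetilde X^+$ and $Z^+=w(Y-X^+)/a$.
6. Let $T=\mathrm{Filter}(Z^+,1/32)$, defined in Lemma 11. Let $b^1,b^2,b^3$ be the envelopes of $\widetilde X^+-\widetilde X$, defined in Lemma 9 with $s=2$. Call $i\in Q_n$ *good* if $i\in T_n$ and $b^n(i)\le b_*$.
7. Set $X=X^+$. Lower the exponent of each good index by one, unless it is zero. Raise every other exponent by $\lceil\log_2(\Gamma b^n(i))\rceil$. Go to Line 2.

**Algorithm 4. TenBox: tensor completion by boxes**

*Input:* observations, $r,\eta,\nu,\delta$. *Output:* estimate $\widehat B$, effective propensities $\widehat P$.

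1. Set $\widehat B=\widehat P=0$ and $p=1$, and let $U$ be the full box. If $K>\sqrt V$, return.
2. Independently give each entry one of the labels $1,\dots,J$, each with probability $\varphi$, or no label. *Fold* $j$ consists of the observed entries with label $j$.
3. For $j=1,\dots,J$, as long as $p\ge K/(2\sqrt V)$:
   - Compute $(w,W)=\mathrm{Balance}(\text{fold }j,\varphi p,U)$.
   - If $\langle W,1\rangle<\alpha$, halve $p$ and go to the next fold.
   - Compute $(Q,\rho)=\mathrm{FindBox}(W)$ and $t=(\eta+4\nu\theta(\varphi p))/(\varepsilon^2\kappa)$.
   - Compute $(X,Q')=\mathrm{ScaledHOSVD}(Q,w/\rho,Y/t)$.
   - On $A=\{\omega\in Q':W_\omega\ge\kappa/8\}$, set $\widehat B=tX$ and $\widehat P=\min(1,2p)$. Remove $A$ from $U$.

## 5 Error analysis

We first show that the weights exist and become nearly uniform on a polynomially large box. We then show that such weights suffice for completion to any accuracy.

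### 5.1 Error in the weights

**Lemma 1.** *The following hold for tensors on a box $Q$.*

*(a) $\|Z\|_{\rm cut}\le\|Z\|_{\rm reg}\le\min(\|Z\|_{\rm sp},\|Z\|_1)$ and $\|Z\|_{\rm sp}\le\|Z\|_2$.*

*(b) $\|ZH\|_\bullet\le\|Z\|_\bullet\|H\|_{\rm at}$ for $\bullet\in\{\mathrm{at},\mathrm{cut},\mathrm{sp},\mathrm{reg},w\}$.*

*(c) The $\mathrm{sp}$ norm of $Z$ restricted to a box $T$ equals $(|Q|/|T|)^{1/2}\|Z1_T\|_{\rm sp}$.*

*Proof.* The matrix $(x\otimes y)(x\otimes y)^\top$, normalized to trace one, lies in $\mathcal M$. Cauchy–Schwarz over $k$ therefore gives $\langle Z,H\rangle\le\|Z\|_{\rm sp}$ for every atom $H$, so $\mathcal H$ contains the atoms. Members of $\mathcal H$ have entries in $[-1,1]$, and every $\Sigma\in\mathcal M$ satisfies $\Sigma\preceq\mathrm{Id}$. This proves (a).

For an atom $x\otimes y\otimes z$, conjugating $\Sigma$ by $\operatorname{diag}(x\otimes y)$ preserves semidefiniteness and the symmetry, and does not increase the trace. Hence multiplication by an atom does not increase $\|\cdot\|_{\rm sp}$. It therefore maps $\mathcal H$ into itself, and it also maps atoms to atoms. Convexity gives (b). The same conjugation shows that the maximum defining $\|Z1_T\|_{\rm sp}$ is attained at some $\Sigma$ supported on $T_1\times T_2$. This gives (c). ∎

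The next lemma is proved in Appendix C.

**Lemma 2.** *Let $p\le1$ and $p\sqrt V\ge\log V$, and fix $S\subseteq U$. Suppose $\Omega'$ contains entries independently, each entry of $S$ with probability at least $p$. Suppose that, given $\Omega'$, the tensor $E$ has independent centered entries in $[-\nu,\nu]$. With probability at least $1-4V^{-3}$, Balance returns $(w,W)$ with*
$$\langle W,1\rangle\ge|S|/V,\qquad \|wE\|_{\rm sp}\le4\nu\theta(p).$$

The following is a regularity lemma [FK99] proved by an entropy increment [Tao06]. Reducing tensor regularity to matrix tests is related to the splittable regularity of [JST21].

**Lemma 3.** *If $0\le W\le1$ and $\langle W,1\rangle\ge\alpha$, then FindBox stops after $O(\zeta^{-2}\log(1/\alpha))$ splits. Its output has $\operatorname{mass}(Q)\ge\kappa$, and $\|W/\rho-1\|_{\rm reg}\le\varepsilon/2$ on $Q$.*

*Proof.* We have $\rho,f\le1$ and $\mathbb E[1/f]\le1/\rho$. By Jensen's inequality, $0\le\Phi(Q)\le2\log(1/\rho)$.

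Consider a split. Draw $(i,j,k)$ from $Q$ proportionally to $W$, and let primes refer to the part containing it. Then
$$\Phi(Q)-\mathbb E\Phi(Q')=\mathbb E\log\frac{\rho'}{\rho}+\mathbb E\log\frac{f'(i,j)}{f(i,j)}.$$
The first term is the Kullback–Leibler divergence between the parts' shares of mass and their shares of volume. The second is the average of the same divergence within the fiber $(i,j)$. Both are nonnegative.

If $A_1$ caused the split, the first pair of distributions has $\ell_1$ distance at least $\zeta$. If $A_2$ caused it, the second pair has average $\ell_1$ distance at least $\zeta$. In both cases Pinsker's and Jensen's inequalities give an expected decrease of at least $\zeta^2/2$.

There are at most four parts, so $\mathbb E\log(\operatorname{mass}(Q)/\operatorname{mass}(Q'))\le\log4<2$. The objective in Line 4 thus falls by at least $\zeta^2/4$ per split. It is nonnegative and starts at no more than $3\log(1/\alpha)$. This bounds the number of splits and gives $\operatorname{mass}(Q)\ge\alpha^{24/\zeta^2}$.

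On return, $A_1$ and $A_2$ have cut norm at most $\varepsilon/8$. Grothendieck's inequality gives $\langle A,M\rangle\le2\|A\|_{\rm cut}$ whenever $M$ has max-norm at most one. For $H\in\mathcal H$, apply it to $A_1$ with each slice of $H$, and to $A_2$ with the unfolding of $H$. Since $W/\rho-1=A_1+A_2$, we obtain $\langle W/\rho-1,H\rangle\le\varepsilon/2$. ∎

### 5.2 Error in tensor completion

Our guarantee on one box is deterministic. The required uniformity $\varepsilon$ depends on the rank alone, and not on the accuracy or on the size of the entries.

**Theorem 4.** *For every $R$, the constants $\lambda,\gamma,\varepsilon$ can be chosen so that the following holds. Let $B$ have rank at most $R$ on a box $Q$, and let $w\ge0$ satisfy*
$$\|w-1\|_{\rm reg}\le\varepsilon,\qquad \|w(Y-B)\|_w\le\varepsilon .$$
*Then ScaledHOSVD stops in time polynomial in $|Q|$ and $h_0$. Its output $X$ has rank at most $R$, and*
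$$\operatorname{def}(Q')\le1/2,\qquad \|w(B-X)1_{Q'}\|_{\rm cut}\le2 .$$

We now state the main result. Write
$$e(p)=K\Big(\eta+\frac{\nu}{\sqrt{p\,I^{N/2}}}\Big).$$

**Theorem 5.** *For all $N\ge2$ and $r\ge1$ there is a constant $c$ such that the following holds with $K=(N\log I/\delta)^c$, for every $\delta\in(0,1/2]$. Let $B$ be any tensor of rank at most $r$ and $P$ any propensity tensor, observed as in Section 3. With probability at least $1-I^{-N}$, all but at most $\delta I^N$ entries $\omega$ satisfy both statements below.*

1. *If $\widehat P_\omega>0$, then $|\widehat B_\omega-B_\omega|\le e(\widehat P_\omega)$.*
2. *If $P_\omega\ge KI^{-N/2}$, then $\widehat P_\omega\ge P_\omega$, and hence*
$$|\widehat B_\omega-B_\omega|\le K\Big(\eta+\frac{\nu}{\sqrt{P_\omega I^{N/2}}}\Big).$$

*On this event TenBox runs in time $\big(I^N\log(2+Y_{\max}/\eta)\big)^{O(1)}$. Here $Y_{\max}$ is the largest observed magnitude, and the exponent is absolute.*

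The first statement gives error bars that the algorithm computes itself. For noiseless integer tensors, taking $\eta=1/(3K)$ and rounding recovers the entries in the second statement exactly.

For comparison, [YDWU21, Theorem 4] gives relative Frobenius error $O(N\sqrt{r\log I/I})$ from order $I^N$ noiseless observations, assuming a propensity model and a bounded condition number. Theorem 5 removes both assumptions, lowers the sampling rate from a constant to about $I^{-N/2}$, and has no error floor. In exchange it excludes a small set of entries, which is unavoidable without incoherence. Unlike [XYC24], it needs neither knowledge of $P$, monotonicity nor random factors. Unlike [HKK+23], its noiseless sample size is independent of the accuracy.

*Proof (sketch).* Suppose that a fraction $\alpha$ of all entries have propensity at least $p$ and have been neither estimated nor used. Lemmas 2 and 3 then produce a box with nearly uniform weights.

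On that box, one HOSVD step shrinks the residual, except on a small fraction of the slices. Discarding those slices would eventually exhaust the box, because the number of steps is unbounded. We instead enlarge their scale and let them catch up later. A potential that combines the average exponent with a log-determinant shows that at least half of the box reaches the final scale.

A regularity lemma for polynomial inequalities converts the resulting cut norm bound into entrywise bounds. Repeating on fresh folds covers every propensity level. The full proofs are in Appendices A and B. ∎

## 6 Examples and lower bounds

### 6.1 Self-masking and entries that are never observed

Suppose $P_\omega=g(B_\omega)$ for an unknown function $g$, which need not be continuous, monotone or positive. Theorem 5 applies as stated. For instance, suppose only positive entries are recorded, each with probability at least $KI^{-N/2}$. Then all but $\delta I^N$ positive entries of any low rank tensor are recovered.

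The estimates also extend to entries of small or zero propensity, whenever a few other entries determine them. Fix $s$, and draw $s$ independent uniform indices in each of the $N$ original modes. They span an $s\times\cdots\times s$ array of positions. Call the first position $\omega$.

Let $\operatorname{rad}$ be the supremum of $|X_\omega-B_\omega|$ over arrays $X$ of rank at most $r$ that satisfy $|X-B|\le2e(P)$ at every drawn position with $P\ge KI^{-N/2}$.

**Corollary 6.** *On the event of Theorem 5, a polynomial-time procedure estimates $B_\omega$ within $\operatorname{rad}$, with probability at least $1-s^N\delta$ over the draw.*

*Proof.* Find an array $X$ of rank at most $r$ with $|X-\widehat B|\le e(\widehat P)$ wherever $\widehat P>0$, and output $X_\omega$. This is a polynomial system of fixed size, so it can be solved in polynomial time [BPR06]. Each drawn position is uniform, so none is exceptional with probability at least $1-s^N\delta$. In that case $B$ is feasible, and every feasible $X$ meets the constraints defining $\operatorname{rad}$. ∎

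For example, let $N=2$, $|B|\le1$ and $\omega=(i,j)$. Suppose the draw contains $r$ other rows $S$ and $r$ other columns $T$ with $\|B_{ST}^{-1}\|=O(1)$. Suppose also that $S\times T$, $\{i\}\times T$ and $S\times\{j\}$ have propensities at least $p\ge K/I$. When $e(p)$ is small, the identity $X_{ij}=X_{iT}X_{ST}^{-1}X_{Sj}$ gives $\operatorname{rad}=O(e(p))$, even if $P_\omega=0$. In contrast to the anchor blocks of [ADSS23], none of these entries has to be observed.

### 6.2 Lower bounds

For matrices, the dependence on each entry's propensity is optimal up to $K$. The proof is a standard two-point argument; compare [XYC24].

**Proposition 7.** *Let $N=2$ and $P_{ij}=p_i\ge1/I$. For every estimator, there are a rank-one $B$ and unbiased noise bounded by $\nu$ for which the expected fraction of entries with error at least $\nu/(8\sqrt{P_{ij}I})$ is at least $1/3$.*

*Proof.* Put $a_i=1/(4\sqrt{p_iI})$. Let $B_{ij}=\pm\nu a_i/2$, with an independent uniform sign for each row. Let $Y_{ij}\in\{\pm\nu/2\}$ have mean $B_{ij}$. The two laws of the observations in row $i$ have Kullback–Leibler divergence at most $3a_i^2p_iI=3/16$. Their total variation distance is therefore below $1/3$. Every estimate of the sign of $B_{ij}$ is then wrong with probability at least $1/3$. Averaging over the signs finishes the proof. ∎

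For $N\ge3$, Theorem 5 includes learning a rank-one sign tensor from noisy uniform samples, which is the noisy $N$-XOR problem. A threshold polynomially below $I^{-N/2}$ would break its conjectured computational barrier; see [BM16]. We do not claim that the noise rate is optimal for $N\ge3$. Under MCAR sampling and a strong enough signal, a smaller error is possible [XYZ21].

## 7 Conclusion

We have shown that a low rank tensor can be completed efficiently at almost all entries whose propensities pass the MCAR threshold, with no model for the missingness and no positivity condition.

The result is theoretical. The exponent $c(N,r)$ is large, the semidefinite programs are expensive, and we report no experiments. Exceptions are counted among all $I^N$ entries, so the theorem covers supports of polynomially small density but not arbitrarily thin ones. It remains open to obtain polynomial dependence on the rank, a nearly linear running time, and comparable guarantees on thin supports.

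## Appendix A. Proof for Theorem 5

We use the semialgebraic regularity lemma of [FPS16] in the form of [TY24, Theorem 1.3]. Given three finite subsets of $\mathbb R^d$, a polynomial inequality of degree at most three on triples of points, and $\tau\in(0,1)$, each set can be partitioned into $O_d(\tau^{-d})$ parts with the following property. The products of parts on which the inequality is neither always true nor always false contain at most a fraction $\tau$ of all triples.

**Lemma 8.** *For $\tau\in(0,1)$ there is $K_0=O_R(\tau^{-3(2R+1)})$ such that the following holds. Let $\Delta$ have rank at most $2R$, let $0\le W\le1$ and $w\ge0$, and suppose $\|w-W\|_{\rm cut}\le\tau/K_0$ and $\|w\Delta\|_{\rm cut}\le u$ for some $u>0$. Then*
$$\langle W,1_{\{|\Delta|>K_0u/\tau\}}\rangle\le6\tau .$$

*Proof.* Represent each index by its row in a Tucker factor of $\Delta$, with one more coordinate to make the points distinct. Then $\Delta>K_0u/\tau$ is a cubic inequality on triples of points of $\mathbb R^{2R+1}$. Let $K_0$ bound the number of boxes in the resulting partition.

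If the inequality holds throughout a box $T$, then $(K_0u/\tau)\langle w,1_T\rangle\le\langle w\Delta,1_T\rangle\le u$. Hence $\langle W,1_T\rangle\le2\tau/K_0$. These boxes contribute at most $2\tau$ in total, and the mixed boxes contribute at most $\tau$. Repeat the argument for $-\Delta$. ∎

**Parameters.** If $K>\sqrt V$, the theorem is vacuous, so assume $K\le\sqrt V$. Put $\tau=\delta\kappa^2/384$. Each of $1/\kappa$, $J$, $1/\varphi$, $1/\tau$ and $K_0$ is at most a power of $\log V/\delta$, with an exponent depending only on $R$. Also $\log V/\delta>2$, and every level $p$ used has $p\sqrt V\ge K/2$.

For large $c$, therefore, $J\le\sqrt V$ and $\delta V\ge72\log V$. Moreover, at every level, with $\theta=\theta(\varphi p)$,
$$\varphi p\sqrt V\ge\log V,\qquad \theta\le\min(\varepsilon\kappa/2,\ \tau/K_0),\qquad 2K_0t/\tau\le e(2p).\tag{1}$$

**The good event.** Condition on the folds before fold $j$, their values, and the sign tensors drawn so far. This fixes $p$ and $U$. The entries outside those folds remain independent, and each belongs to fold $j$ with probability
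$$\frac{\varphi P_\omega}{1-(j-1)\varphi P_\omega}\ge\varphi P_\omega .$$
Given fold $j$, the variables $E_\omega=Y_\omega-\mathbb E[Y_\omega\mid\Omega_\omega=1]$ on it are independent and centered. Set $E=0$ elsewhere. Lemma 2 thus applies to
$$S=\{\omega\in U:\ P_\omega\ge p,\ \omega\text{ lies in no earlier fold}\}.$$

By Chernoff's bound, more than $\delta V/4$ entries receive labels with probability at most $e^{-\delta V/24}\le V^{-3}$. So with probability at least $1-(4J+1)V^{-3}\ge1-1/V$, at most $\delta V/4$ entries are labeled and the conclusion of Lemma 2 holds in every round. Assume this event from now on.

**One round.** Suppose $\langle W,1\rangle\ge\alpha$, and let $v=|Q|/V$. Lemma 3 gives $\rho\sqrt v\ge\rho v\ge\kappa$. By Lemmas 1–3 and (1), on $Q$ we have
$$\|w/\rho-1\|_{\rm reg}\le\frac\varepsilon2+\frac\theta\kappa\le\varepsilon,\qquad \Big\|\frac{wE}{\rho t}\Big\|_{\rm sp}\le\frac{4\nu\theta}{\kappa t}\le\varepsilon^2 .$$
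The scaled bias is at most $\eta/t\le\varepsilon$. Hence Theorem 4 applies to $B/t$ with weights $w/\rho$.

Put $\Delta=(B-tX)1_{Q'}$, which has rank at most $2R$. On the full box, $\|w\Delta\|_{\rm cut}\le2t\rho v\le2t$. By Lemma 8 and (1),
$$\langle W,1_{\{|\Delta|>e(2p)\}}\rangle\le6\tau .$$
Since $W\ge\kappa/8$ on $A$, at most $48\tau V/\kappa$ entries of $A$ violate the first statement of the theorem.

The set $A$ is also large. Lemma 3 and $|Q'|\ge|Q|/2$ give $\langle W,1_{Q'}\rangle\ge\kappa(1-\varepsilon)/2\ge3\kappa/8$. Therefore
$$|A|/V\ge\langle W,1_A\rangle\ge3\kappa/8-\kappa/8=\kappa/4 .$$

**All rounds.** The sets $A$ are disjoint, because $W\le1_U$. So at most $4/\kappa$ rounds produce estimates. At most $L$ rounds halve $p$, and thus the $J$ folds suffice to finish every level. The first statement fails on at most $192\tau V/\kappa^2=\delta V/2$ entries.

When level $p$ ends, Lemma 2 gives $|S|<\alpha V$. Exclude these sets $S$ and all labeled entries. This removes at most $L\alpha V+\delta V/4=\delta V/2$ entries.

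Take any other entry with $P_\omega\ge K/\sqrt V$, and let $p$ be the level with $p\le P_\omega<2p$. The entry has left $U$ by the end of that level. Hence $\widehat P_\omega\ge\min(1,2p)\ge P_\omega$, which gives the second statement.

Finally, there are at most $\sqrt V$ rounds and $t\ge\eta$. Lemma 3 and Theorem 4 give the running time. ∎

## Appendix B. Proof for Theorem 4

We first give three lemmas, and then follow one pass of ScaledHOSVD.

### B.1 Three lemmas

**Lemma 9 (Envelopes).** *Let $H$ have rank at most $2R$, and let $s\in\{2,4\}$. There are functions $b^n\ge1$ on $Q_n$ with $\|b^n\|_s^s\le2R+1$ such that $b=b^1\otimes b^2\otimes b^3$ satisfies*
$$\|H/b\|_{\rm at}\le(2R)^3\|H\|_s .$$
*Consequently, for each $u\in(0,1)$, some box $T$ that omits at most a fraction $u$ of each mode satisfies*
$$\|H1_T\|_{\rm at}\le(2R)^3\big((2R+1)/u\big)^{3/s}\|H\|_s .$$

*Proof.* By Auerbach's lemma, each mode-$n$ column space has a basis $x_1,x_2,\dots$ of unit $L^s$ norm whose coordinate functionals have norm one. Extend these functionals to $L^s$ by Hahn–Banach. For $s=2$, take the orthonormal basis given by the SVD.

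By Hölder's inequality, each of the at most $(2R)^3$ coefficients of $H$ in the product basis has magnitude at most $\|H\|_s$. Set $b^n=\max(1,|x_1|,|x_2|,\dots)$. For the last claim, remove the indices with $b^n>((2R+1)/u)^{1/s}$ and apply Markov's inequality. ∎

**Lemma 10 (Reweighting).** *Let $\Delta$ have rank at most $2R$. There is an atom $D\ge0$, each of whose factors equals one outside a fraction $\gamma$ of the indices, such that*
$$\|D\Delta\|_{\rm at}\le\Lambda\|D\Delta\|_2,\qquad\Lambda=(2R)^3(2R/\gamma)^{3/2}.$$

*Proof.* By [CLM+15, Lemma 1], for any matrix with $d$ columns and any $u>0$, one can multiply at most $d/u$ rows by numbers in $[0,1]$ so that all leverage scores are at most $u$. Apply this to each Tucker factor of $\Delta$ with $u=2R/(\gamma|Q_n|)$. The reweighted spaces have $L^2$-orthonormal bases with entries bounded by $\sqrt{2R/\gamma}$. Expand $D\Delta$ in the product basis. ∎

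The next procedure adapts spectral filtering [DKK+16], with the charging rule of [BE81].

**Lemma 11 (Filter).** *Suppose some unknown box $G$ with $\operatorname{def}(G)<1/36$ satisfies $\|Z1_G\|_w\le t$. A polynomial-time procedure $\mathrm{Filter}(Z,t)$ finds a box $T$ with*
$$\operatorname{def}(T)\le36\operatorname{def}(G),\qquad \|Z1_T\|_w\le2t .$$

*Proof.* Start with $T=Q$ and a charge of zero on every index. Compute a saddle point $(F,\Sigma)$ of $|Z1_T-F|_\Sigma^2$. We minimize over $|F|\le tw1_T$ and maximize over $\Sigma\in\mathcal M$ supported on $T_1\times T_2$. The function is convex in $F$ and linear in $\Sigma$, so this is a semidefinite program.

Put $\Xi=Z1_T-F$ and $g=|\Xi|_\Sigma=\|\Xi\|_{\rm sp}$. If $g\le2t\varepsilon$, return $T$.

Otherwise define probability distributions $\pi^n$ on $T_n$ as follows. Let $\pi^1$ and $\pi^2$ be the marginals of the diagonal of $\Sigma$, and let $\pi^3(k)$ be the share of slice $k$ in $|\Xi|_\Sigma^2$. Add $u|Q_n|\pi^n(i)$ to the charge of each $i\in T_n$, where $u$ is the largest number that keeps all charges at most one. Remove the indices whose charge reaches one, and repeat. Each repetition removes at least one index.

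To bound the deficiency, write $Z1_G=F_0+\Xi_0$, with both terms supported on $G$, $|F_0|\le tw$ and $\|\Xi_0\|_{\rm sp}\le t\varepsilon$. The tensor $F_01_T+F(1-1_G)$ is feasible. The saddle property therefore gives
$$g\le t\varepsilon+|\Xi(1-1_G)|_\Sigma .$$
Put $\pi_n=\pi^n(Q_n\setminus G_n)$, and decompose
$$1-1_G=1_{k\notin G_3}+1_{i\notin G_1}1_{k\in G_3}+1_{j\notin G_2}1_{i\in G_1}1_{k\in G_3}.$$
The first term contributes exactly $g\sqrt{\pi_3}$. For the second, the restriction of $\Sigma$ to $i\notin G_1$ is $\pi_1$ times a member of $\mathcal M$. By Lemma 1(b), this term contributes at most $g\sqrt{\pi_1}$. Likewise the third contributes at most $g\sqrt{\pi_2}$.

Since $g>2t\varepsilon$, we get $\sum_n\sqrt{\pi_n}\ge1/2$, and so $\sum_n\pi_n\ge1/12$.

Weight the charges in mode $n$ by $1/|Q_n|$. Each repetition adds $3u$ to the total, of which at least $u/12$ falls on indices outside $G$. Those indices can hold at most $\operatorname{def}(G)$. The total, which bounds $\operatorname{def}(T)$, is therefore at most $36\operatorname{def}(G)$. ∎

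### B.2 One pass preserves the residual bound

We choose $\lambda$, then $\gamma$, then $\varepsilon$. Each is sufficiently small in terms of $R$ and the earlier choices. In this subsection, $C$ denotes constants depending only on $R$.

The hypothesis on $w$ gives $|\langle w-1,H\rangle|\le\varepsilon\|H\|_{\rm at}$ for every $H$. In particular $\langle w,1\rangle\le1+\varepsilon$, and hence
$$\|wH\|_w\le\|H\|_\infty,\qquad \|Z\|_{\rm reg}\le(1+2\varepsilon)\|Z\|_w .\tag{2}$$

We show that the algorithm maintains
$$\operatorname{rank}X\le R,\qquad \|w(Y-X)/a\|_w\le1 .\tag{3}$$
This holds initially by (2), and Line 2 preserves it by Lemma 1(b). On return, $a=1$ on $Q'$. Then (2) and (3) give
$$\|w(B-X)1_{Q'}\|_{\rm cut}\le(1+2\varepsilon)(1+\varepsilon)\le2,$$
which is the required bound.

Assume (3) at Line 4, and put $\Delta=(B-X)/a$. Its rank is at most $2R$. Since $1/a$ is an atom, $\|w\Delta\|_w\le1+\varepsilon$.

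**Step 1: the residual is bounded on a large box.** Take $D$ from Lemma 10. Put $\Delta'=D\Delta$ and $y=\|\Delta'\|_4$, so that $\|\Delta'\|_{\rm at}\le\Lambda y$. Write $w\Delta=F+\Xi$ with $|F|\le(1+\varepsilon)w$ and $\|\Xi\|_{\rm sp}\le2\varepsilon$. Then
$$(1-\varepsilon\Lambda^4)y^4\le\langle w,\Delta'^4\rangle=\langle F+\Xi,D\Delta'^3\rangle\le(1+\varepsilon)\langle w,|\Delta'|^3\rangle+2\varepsilon\Lambda^3y^3 .$$
By Hölder's inequality,
$$\langle w,|\Delta'|^3\rangle\le\langle w,1\rangle^{1/4}\langle w,\Delta'^4\rangle^{3/4}\le(1+\varepsilon\Lambda^4)y^3 .$$
Taking $\varepsilon\Lambda^4\le1/10$ gives $y\le2$.

Apply Lemma 9 to $\Delta'$ with $s=4$ and $u=\gamma$, and also remove the reweighted indices. We obtain a box $G$ that omits at most a fraction $2\gamma$ of each mode. The tensor $H_*=\Delta1_G$ satisfies
$$\|H_*\|_2\le2,\qquad \|H_*\|_{\rm at}\le C\gamma^{-3/4}.$$

**Step 2: Line 4 estimates $H_*$.** We have
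$$Z-H_*=Z(1-1_G)+(w-1)H_*+w(Y-B)1_G/a .$$
By (3) and Lemma 1, the first term has $\mathrm{reg}$ norm at most $\langle w,1-1_G\rangle+2\varepsilon\le6\gamma+4\varepsilon$. The other two have $\mathrm{reg}$ norm at most $C\varepsilon\gamma^{-3/4}$ and $2\varepsilon$.

For small $\varepsilon$, the tensor $H_*$ is thus feasible in Line 4. It follows that $\|H\|_2\le\|H_*\|_2$ and $\|H-H_*\|_{\rm cut}\le14\gamma$. Hence
$$\|H-H_*\|_2^2\le2\langle H_*-H,H_*\rangle\le28\gamma\|H_*\|_{\rm at}\le C\gamma^{1/4}.\tag{4}$$

**Step 3: Line 5 restores the rank.** We construct a tensor of rank at most $R$ that equals $B/a$ on $G$ and is close to $\widetilde X+H$ on all of $Q$.

Fix a mode $n$. Let $M_{\rm in}$ consist of the rows of $M_n$ in $G_n$, and let $M_{\rm out}$ consist of the rest. After Line 2, the scores tested there sum to at most $2\gamma\mu$ over the rows of $M_{\rm out}$. Hence
$$M_{\rm out}^\top M_{\rm out}\preceq2\gamma\mu(\mathrm{Id}+M_n^\top M_n).$$
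For $\gamma\mu\le1/4$, this rearranges to
$$M_{\rm out}^\top M_{\rm out}\preceq\beta^2S,\qquad S=\mathrm{Id}+M_{\rm in}^\top M_{\rm in},\qquad\beta=2\sqrt{\gamma\mu}.$$

The matrix $A_n=M_{\rm out}S^{-1}M_{\rm in}^\top$ therefore has norm at most $\beta$. The difference $M_{\rm out}-A_nM_{\rm in}=M_{\rm out}S^{-1}$ has norm at most $\beta$ and rank at most $R$. Its Frobenius norm is thus at most $\beta\sqrt R$.

Let $L_n(x_{\rm in},x_{\rm out})=(x_{\rm in},A_nx_{\rm in})$, and let $\mathcal L=L_1\otimes L_2\otimes L_3$. Each $L_n$ is within $\beta$ of the coordinate projection onto $G_n$. Applied in its own mode, it moves $\widetilde X$ by at most $\beta\sqrt R$ in $\|\cdot\|_2$. Telescoping over the modes gives
$$\|\mathcal L\widetilde X-\widetilde X\|_2\le C\beta,\qquad \|\mathcal LH_*-H_*\|_2\le C\beta .$$

The map $\mathcal L$ reads only the entries in $G$, so $\mathcal L\Delta=\mathcal LH_*$. The tensor
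$$B'=\mathcal L(B/a)=\mathcal L\widetilde X+\mathcal LH_*$$
has rank at most $R$ and equals $B/a$ on $G$. By (4), $\|\widetilde X+H-B'\|_2\le C\gamma^{1/8}$.

The HOSVD of an order-3 tensor has error at most $\sqrt3$ times that of the best approximation of the same rank [DDV00]. For small $\gamma$ we conclude that
$$\|\widetilde X^+-B'\|_2\le C\gamma^{1/8},\qquad \|\widetilde X^+-\widetilde X\|_2\le3 .\tag{5}$$

**Step 4: most indices are good.** The tensor $(B/a-\widetilde X^+)1_G$ has rank at most $2R$, and its $L^2$ norm is at most $C\gamma^{1/8}$. Apply Lemma 9 with $s=2$ and $u=\lambda$. This gives a box $G^+\subseteq G$ with $\operatorname{def}(G^+)\le6\gamma+3\lambda\le4\lambda$, on which
$$|B/a-\widetilde X^+|\le C\lambda^{-3/2}\gamma^{1/8}\le1/100 .$$
By (2), $\|Z^+1_{G^+}\|_w\le1/100+\varepsilon\le1/32$. Lemma 11 now gives
$$\operatorname{def}(T)\le144\lambda,\qquad \|Z^+1_T\|_w\le1/16 .$$
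At most a fraction $\lambda$ of each mode has $b^n>b_*$. The box $T'$ of good indices thus has $\operatorname{def}(T')\le147\lambda$.

**Step 5: Line 7 restores (3).** Let the new scale be $ag$, where $g=g^1\otimes g^2\otimes g^3$. Then $g^n\ge1/2$ on good indices and $g^n\ge\Gamma b^n$ on the others. The new residual is $Z^+/g$. On the good box,
$$\|Z^+1_{T'}/g\|_w\le8\|Z^+1_T\|_w\le1/2 .$$

For the rest, note that $Z^+=Z-w(\widetilde X^+-\widetilde X)$. Lemma 9, (2) and (5) give
$$\|Z^+/b\|_w\le1+3(2R)^3\le25R^3 .$$
The complement of $T'$ is a disjoint union of three boxes, each having one mode with no good index. The ratio $b^n/g^n$ is at most $1/\Gamma$ in that mode, and at most $2b_*$ in the other two. By Lemma 1(b),
$$\|Z^+(1-1_{T'})/g\|_w\le25R^3\cdot\frac{12b_*^2}{\Gamma}=\frac12 .$$
Adding the two bounds proves (3).

### B.3 The algorithm stops

Consider the nonnegative potential
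$$\Psi=\sum_{n=1}^3\|h^n\|_1+\frac2\mu\sum_{n=1}^3\log\det(\mathrm{Id}+M_n^\top M_n).$$
Its initial value is $3h_0$.

**A step of Line 2.** The first sum rises by $1/|Q_n|$. Halving a row of score $\ell>\mu/|Q_n|$ multiplies the $n$th determinant by $1-3\ell/4$. In the other two unfoldings some columns shrink, so their determinants do not increase. Thus $\Psi$ falls by at least $1/(2|Q_n|)$.

**A pass through Lines 4–7.** The test in Line 3 failed, so the fractions of positive exponents in the three modes sum to more than $1/2$. The good indices therefore lower the first sum by at least $1/2-147\lambda\ge7/16$.

By Cauchy–Schwarz and $\log_2b^n\le b^n$, the other indices raise the first sum by at most
$$147\lambda(1+\log_2\Gamma)+\sqrt{147\lambda\cdot3(2R+1)} .$$
This is at most $1/16$ for small $\lambda$, because $\Gamma=O(R^4/\lambda)$.

Each new unfolding has rank at most $R$. By (5), Weyl's inequality and $g^n\ge1/2$, a singular value $\sigma$ grows to at most $8(\sigma+3)$. Since $1+64(\sigma+3)^2\le641(1+\sigma^2)$, the second term of $\Psi$ rises by at most $(6R/\mu)\log641\le1/8$.

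In total, $\Psi$ falls by at least $1/4$ in each pass. There are therefore at most $12h_0$ passes and at most $6h_0|Q|$ steps of Line 2. ∎

## Appendix C. Proof for Lemma 2

Here $C$ denotes absolute constants. Write $\theta=\theta(p)$ and $d=p\sqrt V=pm\sqrt q$. Then $pm\le d$, $pq\le d$ and $\log V\le d$. We use three standard inequalities.

- **Matrix Bernstein** [Tro15, Theorem 1.6.2]. Let $S_k$ be independent centered $m\times m$ matrices of norm at most one. If $\|\sum\mathbb ES_kS_k^\top\|$ and $\|\sum\mathbb ES_k^\top S_k\|$ are at most $v$, then $\mathbb P(\|\sum S_k\|\ge u)\le2m\exp(-u^2/(2v+2u/3))$.
- **Expected norm** [Tro16, Theorem I]. Independent centered symmetric matrices of size $D\ge2$ satisfy
$$\mathbb E\Big\|\sum S_k\Big\|\le C\Big(\log D\,\Big\|\sum\mathbb ES_k^2\Big\|\Big)^{1/2}+C\log D\,\big(\mathbb E\max_k\|S_k\|^2\big)^{1/2}.$$
- **Convex concentration** [BLM13, Theorem 6.10]. A convex 1-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by more than $u$ with probability at most $e^{-u^2/8}$.

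The next estimate follows the Cauchy–Schwarz argument of [BM16].

**Lemma 12.** *If $Z$ has independent centered entries in $[-1,1]$ with variances at most $p$, then $\mathbb E\|Z/p\|_{\rm sp}\le C\log V/\sqrt d$.*

*Proof.* Let $Z_k=Z_{::k}$, and define the symmetric matrix $(A_k)_{ij',i'j}=Z_{ijk}Z_{i'j'k}$. The symmetry of $\Sigma\in\mathcal M$ gives $z_k^\top\Sigma z_k=\operatorname{tr}(A_k\Sigma)$. The matrix $\mathbb EA_k$ is diagonal with entries in $[0,p]$. With $S_k=A_k-\mathbb EA_k$, we get
$$V\|Z\|_{\rm sp}^2\le pq+\Big\|\sum_kS_k\Big\| .$$

Direct multiplication shows that $A_k^2=Z_kZ_k^\top\otimes Z_k^\top Z_k$. Every monomial in an off-diagonal entry contains some variable exactly once, so $\mathbb EA_k^2$ is diagonal. Its diagonal entries are at most $(pm)^2+p$. Since $\mathbb ES_k^2\preceq\mathbb EA_k^2$,
$$\Big\|\sum_k\mathbb ES_k^2\Big\|\le q(p^2m^2+p)\le2d^2 .$$

Also $\|S_k\|\le\|Z_k\|^2+1$. Matrix Bernstein with $v=pm$, a union bound over $k$, and integration of the tail give
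$$\mathbb E\max_k\|Z_k\|^4\le C(pm\log V+\log^2V)^2\le C(d\log V)^2 .$$
The expected norm inequality yields $\mathbb E[V\|Z\|_{\rm sp}^2]\le Cd\log^2V$. Divide by $p^2V=d^2$ and apply Jensen's inequality. ∎

**The sampled constraint.** Let $\psi(w)=\mathbb E_\xi\|w\xi\|_{\rm sp}$ for a uniform sign tensor $\xi$, and let $\widehat\psi(w)$ be the average used in Balance. On $[0,1/p]^V$, both functions are 1-Lipschitz in $\|\cdot\|_\infty$, and each term of the average lies in $[0,\sqrt V]$.

Take a grid of mesh $V^{-1/4}/4$ with at most $(6V)^V$ points. Hoeffding's inequality and a union bound give
$$\sup_w|\widehat\psi(w)-\psi(w)|\le V^{-1/4}\le\theta/2,\tag{6}$$
except with probability $2(6V)^Ve^{-V^{7/2}/2}\le V^{-3}$.

**Feasibility.** For the analysis only, thin $\Omega'\cap S$ to a set $\Omega^\circ$ that contains each entry of $S$ independently with probability exactly $p$. Put $w^\circ=1_{\Omega^\circ}/p$. Apply Lemma 12 to $1_{\Omega^\circ}-p1_S$ and to $1_{\Omega^\circ}\xi$. For large $C_0$, both $\|w^\circ-1_S\|_{\rm sp}$ and $\psi(w^\circ)$ then have mean at most $\theta/4$.

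By Lemma 1(a), both are convex functions of $1_{\Omega^\circ}$ with Euclidean Lipschitz constant $1/d$. Each exceeds its mean by more than $\sqrt{24\log V}/d\le\theta/4$ with probability at most $V^{-3}$. Together with (6), this makes $(w^\circ,1_S)$ feasible. The optimum therefore satisfies $\langle W,1\rangle\ge|S|/V$.

**Noise.** The output $w$ depends only on $\Omega'$ and the sign tensors, and (6) gives $\psi(w)\le3\theta/2$. Condition on $\Omega'$ and these signs. Symmetrization and the contraction principle give
$$\mathbb E\|wE\|_{\rm sp}\le2\nu\psi(w)\le3\nu\theta .$$
Since $w\le1/p$, the function $E\mapsto\|wE\|_{\rm sp}$ is convex and $(1/d)$-Lipschitz. Hence $\|wE\|_{\rm sp}\le4\nu\theta$, except with probability $V^{-3}$. The four failure probabilities sum to at most $4V^{-3}$. ∎
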